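# The Computational Cost of Unknown Multi-node Interventions in Linear Causal Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Varıcı, Acartürk, Shanmugam and Tajer showed that unknown multi-node (UMN) interventions can identify a linearly mixed, nonparametric causal model as well as single-node interventions do. For $n$ latent variables, their algorithm searches a set of $2^{\Theta(n^2\log n)}$ integer vectors. This paper asks whether hidden targets make a search unavoidable. The answer depends on one parameter: the size $k$ of the largest group of *Gaussian twins*, which are nodes whose interventions shift their Gaussian conditional means by proportional amounts. It is established that (i) under *hard* interventions, a model that generates the data can be found in $2^{k^2}\mathrm{poly}(n)$ exact arithmetic operations, and without twins it has the true variables, graph and targets; (ii) under *soft* interventions, recovery up to ancestors takes polynomially many operations, given a non-proportionality condition that the earlier proof also uses; and (iii) for unbounded $k$, finding the targets is NP-hard under randomized reductions, even when the graph is empty, the distributions are known exactly, and the model is identifiable. The algorithms rest on a correspondence between the ancestral sets of the latent graph and the *rational* invariant subspaces of one observable matrix.

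## 1 Introduction

Causal representation learning (CRL) seeks latent causal variables $Z$ and their graph $\mathcal G$ from observations that mix them [2]. Interventions make this possible. When the mixing is linear and each environment perturbs one node, linear algebra suffices for recovery [3, 4].

**Unknown multi-node interventions.** Varıcı et al. [1] let each environment perturb an unknown set of nodes, and require the indicator vectors of these sets to span $\mathbb R^n$. Their algorithm looks for integer combinations of environments that behave like single-node interventions. It does so by enumerating $\{-\kappa,\dots,\kappa\}^n$, where $\kappa=2^{\Theta(n\log n)}$ is the largest determinant of a binary matrix of order $n-1$.

**The question.** Can hidden targets make an identifiable representation intractable to compute, and if so, when? We obtain the following answers.

- For soft interventions, we replace the search by a polynomial-time algorithm. Typically, one eigendecomposition already gives the latent variables up to ancestors.
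- For hard interventions, we give an algorithm that is polynomial except for a factor $2^{k^2}$, where $k$ is the size of the largest class of Gaussian twins. It returns the targets too, and needs neither additive noise nor faithfulness.
- We prove that large twin classes make the problem NP-hard, even on identifiable instances. The same instances are trivial once the targets are revealed.

**Challenges.** The condition that drives the search in [1], that a combination of score differences has a one-dimensional image, is nonlinear in the coefficients. We turn it into an eigenvalue problem. Eigenvectors alone do not give the graph, since a matrix with $n$ distinct real eigenvalues always has $2^n$ invariant subspaces. The graph is encoded in which of these subspaces are rational. For the lower bound, the difficulty is that a reduction must write down the observed distributions without knowing the solution they hide.

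### 1.1 Related literature

**Multi-node interventional CRL.** Our model, rank assumption and regularity condition come from [1], as does the idea of building an ancestral set from integer combinations of score differences. Other results use do-interventions [5], or linear non-Gaussian models with several mechanisms per node [6]. The closest efficient method is that of Lee, Jin and Aragam [7]. It needs only $O(\log n)$ environments and also solves a generalized eigenvalue problem. However, it assumes a linear latent model, interventions that set their targets to zero, and two noise scales. Results for nonlinear mixing use restricted mechanisms with sufficiently varied environments [8], or paired samples [9]. We know of no earlier polynomial-time algorithm or hardness result for the setting of [1].

**Table 1.** Results for UMN interventions under linear mixing.

| Work | Latent model | Interventions | Recovery | Cost |
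|---|---|---|---|---|
| [7] | Linear | Targets set to zero | Perfect, with targets | Polynomial |
| [1] | General | Soft | Up to ancestors | Search of size $2^{\Theta(n^2\log n)}$ |
| [1] | Additive noise | Hard | Perfect | Same search |
| **Theorem 1** | General, no ties | Soft | Up to ancestors | Polynomial |
| **Theorem 2** | General | Hard | Perfect, with targets, if identifiable | $2^{k^2}\cdot$ polynomial |
| **Theorem 3** | Independent Gaussian | Hard | Targets | NP-hard |

**Algorithmic tools.** Comparing two random slices of a tensor is Jennrich's method [10]. Our slices are triangular rather than diagonal. We extract rational subspaces by the technique of Frank and Tardos [11], which uses lattice reduction [12]. Diagonalizing log-density Hessians is a known approach to source separation [13], and scores are re-estimated on subsets of variables in [14].

**Hardness.** Learning Bayesian networks is NP-hard because of the search over graphs [15], whereas our instances have no edges. They are closer to the NP-hard problem of writing a matrix as a positive combination of binary rank-one matrices [16, 17], which is tractable in a low-rank regime [18]. Our setting requires exactly $n$ linearly independent terms and a unique solution, and we give a reduction that meets both requirements.

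## 2 CRL setting and preliminaries

**Notations.** We write $\mathrm{pa}(i)$, $\mathrm{an}(i)$ and $\mathrm{de}(i)$ for parents, ancestors and descendants. A bar, as in $\overline{\mathrm{an}}(i)$, adds node $i$. A set $S\subseteq[n]$ is *ancestral* if it contains the parents of its members. The subspace of vectors supported on $S$ is $\mathbb R^S$. A subspace is *rational* if rational vectors span it. For a function $f$, its constant multiples form the set $\mathbb Rf$.

### 2.1 Latent causal model

The latent vector has density $\prod_i p_i(z_i\mid z_{\mathrm{pa}(i)})$ for a directed acyclic graph $\mathcal G$, and $1,\dots,n$ is a causal order. We observe $X=GZ$, where $G$ has full column rank. By choosing coordinates on the span of the data, we take $G$ to be square.

### 2.2 Intervention model

Each node has one interventional mechanism $q_i(z_i\mid z_{\mathrm{pa}(i)})\neq p_i$. The interventions are *hard* if every $q_i$ depends on $z_i$ only. The general case is called *soft*. All mechanisms are positive and $C^1$, and in the hard case $C^2$.

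Environment $0$ is observational. Environment $m\in[M]$ uses $q_i$ in place of $p_i$ exactly when $[D_{\rm int}]_{im}=1$, for an unknown matrix $D_{\rm int}\in\{0,1\}^{n\times M}$.

**Assumption 1** ([1])**.** The matrix $D_{\rm int}$ has rank $n$.

**Score functions.** The score of a density is the gradient of its logarithm. Put
$$\ell_i=\log(q_i/p_i),\qquad \Lambda_{ji}(z)=\partial\ell_i/\partial z_j .$$
Column $i$ of $\Lambda$ is supported on $\overline{\mathrm{pa}}(i)$. Also $\Lambda_{ii}\not\equiv0$, because two normalized densities whose ratio is constant in $z_i$ are equal. Let column $m$ of $\Delta(x)$ be the score of $X$ in environment $m$ minus its score in environment $0$. The chain rule gives
$$\Delta(x)=G^{-\top}\Lambda(z)\,D_{\rm int},\qquad x=Gz. \tag{1}$$

**Definition 1 (Regularity [1]).** The interventions are *regular* if $\Lambda_{ji}+c\,\Lambda_{jj}\notin\mathbb R\Lambda_{ii}$ for every edge $j\to i$ and every $c\in\mathbb Q$.

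### 2.3 Recovery criteria and computational model

All recovery is up to relabeling the nodes. *Perfect recovery* returns $\mathcal G$ and a nonzero multiple of each $Z_i$. *Recovery up to ancestors* returns the transitive closure of $\mathcal G$ and a vector $\hat Z=CZ$, where $C_{ii}\ne0$, and $C_{ij}=0$ for $j\notin\overline{\mathrm{an}}(i)$.

As in [1], scores are known exactly. The algorithm receives $\Delta$ at points $x_1,\dots,x_N$. In the hard case it may also request, at these points, the score of a linear image $HX$ in any environment and the Jacobian of that score. These requests replace the covariances and independence tests of [1]. We count real arithmetic operations, comparisons, Gaussian draws and eigendecompositions. Rounding is not a unit-cost operation.

Let $\mathcal F$ be the span of the entries of $\Lambda$ and, in the hard case, of the functions $h_i=(\log q_i)''(z_i)$. We assume that no nonzero member of $\mathcal F$ vanishes at all $N$ points. Random samples achieve this. Suppose every nonzero member of $\mathcal F$ is nonzero with probability at least $\rho$. Then each new sample shrinks the space of vanishing functions with probability at least $\rho$, so $(n^2+n)/\rho$ samples suffice in expectation. For analytic mechanisms, $\rho=1$.

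## 3 Complexity of CRL under UMN interventions

The cost of recovery depends on whether different nodes respond to their interventions in the same way.

**Definition 2 (Ties and twins).** Distinct nodes $i,j$ are *tied* if neither is an ancestor of the other and $\Lambda_{ii}\in\mathbb R\Lambda_{jj}$. Under hard interventions, tied nodes are *twins* if $q_i$ and $q_j$ are Gaussian.

**Lemma 1.** Under regular hard interventions, let node $i$ be tied to another node. Then $\ell_i=\Lambda_{ii}z_i+b_i$, where $\Lambda_{ii}$ and $b_i$ are functions of $z_{\mathrm{pa}(i)}$, and $\Lambda_{ii}$ depends on every parent. Consequently, tied nodes have the same parents, and "equal or tied" is an equivalence relation.

*Proof.* See Appendix A.1.

Under regular hard interventions the nodes therefore split into tie classes, and these split into twin classes. Let $k\ge1$ be the size of the largest twin class. Concretely, twins obey $Z_i=\nu_i+c_i\lambda(Z_{\mathrm{pa}(i)})+\varepsilon_i$ with Gaussian noise and a common function $\lambda$, and the intervention deletes the middle term. For root nodes this is a mean shift.

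**Theorem 1 (Soft interventions).** Suppose that Assumption 1 holds, the interventions are regular, and no two nodes are tied. With probability one, Algorithm 1 achieves recovery up to ancestors from score differences alone, in $\mathrm{poly}(n,M,N)$ operations.

The absence of ties is not a stated hypothesis of [1], but the proof there uses it. Appendix A.1 of [1] takes $\Lambda_{jj}/\Lambda_{ii}$ to be nonconstant for non-adjacent nodes. Section 5 shows that the conclusion can fail otherwise. For hard interventions we can treat all ties.

**Theorem 2 (Hard interventions).** Suppose that Assumption 1 holds and the interventions are regular and hard. With probability one, Algorithm 1 uses $2^{k^2}\mathrm{poly}(n,M,N)$ operations and returns the variables, graph and targets of a hard-intervention model that generates all the observed distributions. Its variables differ from the true ones by an invertible linear map within each twin class. In particular, if there are no twins, it achieves perfect recovery and finds $D_{\rm int}$ in polynomially many operations.

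So whenever the true model is the only hard-intervention model that fits the data, the algorithm finds it. The next result shows that exponential dependence on $k$ cannot be avoided under standard complexity assumptions. A *shift instance* is a rational basis $\mu_1,\dots,\mu_n$ of $\mathbb R^n$. It specifies the observational distribution $\mathcal N(0,I)$ and the $n$ interventional distributions $\mathcal N(\mu_m,I)$.

**Theorem 3 (Hardness).**

1. Deciding whether some hard-intervention model generates a given shift instance is NP-complete.
2. Suppose the instance is promised to come from exactly one such model, up to relabeling and scaling. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm finds its targets with probability at least $2/3$.
3. Under the exponential time hypothesis (ETH), no deterministic algorithm finds a generating model, whenever one exists, in time $2^{o(k)}$ times a polynomial in the input length.

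Every model of a shift instance has independent latent variables. With the empty graph, it satisfies Assumption 1, is regular, and has $k=n$.

*Proof.* See Appendix A.7.

In these instances, single-node environments would display the columns of $G$ as their means. Known multi-node targets would give $G$ by one matrix inversion. The hardness therefore needs the targets to be both multi-node and unknown. The means in the reduction lie in $\frac1{18n}\mathbb Z^n$, so polynomially many samples determine them exactly with high probability. The obstacle is thus purely computational.

## 4 The algorithm

Throughout this section, the hypotheses of Theorem 1 or of Theorem 2 hold.

> **Algorithm 1**
> 1. Form a matrix $B$ from two random combinations of the score differences.
> 2. Grow a chain of rational $B$-invariant subspaces from $\{0\}$ to $\mathbb R^n$.
> 3. *Soft case:* regrow the chain with one eigenvalue withheld at a time, and read off the ancestors.
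> 4. *Hard case:* split each tie class into twin classes, and search within each twin class.
> 5. *Hard case:* read off the targets, variables and graph.

**Stage 1: Two random slices.** Draw independent standard Gaussians $g_{0t},g_{1t}$ for $t\in[N]$, and let $\phi_a(f)=\sum_t g_{at}f(x_t)$ for $a=0,1$. Functions of $z$ are regarded as functions of $x$. Choose $n$ independent columns of $\phi_0(\Delta)$. Let $A_0$, $A_1$ and $D$ be the corresponding submatrices of $\phi_0(\Delta)$, $\phi_1(\Delta)$ and $D_{\rm int}$. Writing $L_a=\phi_a(\Lambda)$, equation (1) gives
$$B:=A_0^{-1}A_1=D^{-1}L_0^{-1}L_1D,\qquad (A_0w)^\top X=(L_0Dw)^\top Z. \tag{2}$$
Define $\beta_i=\phi_1(\Lambda_{ii})/\phi_0(\Lambda_{ii})$ and $\mathcal W_S=D^{-1}\mathbb R^S$.

**Lemma 2.** Under Assumption 1 alone, the following hold with probability one.

1. The matrices $L_0$, $D$ and $A_0$ are invertible. The eigenvalues of $B$ are $\beta_1,\dots,\beta_n$, and $\beta_i=\beta_j$ if and only if $\Lambda_{ii}\in\mathbb R\Lambda_{jj}$.
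2. For ancestral $S$, the subspace $\mathcal W_S$ is $B$-invariant. The variables $(A_0w)^\top X$ with $w\in\mathcal W_S$ are exactly the linear combinations of $Z_S$.
3. If the $\beta_i$ are distinct, with eigenvectors $w_i$, then $\hat Z_i=(A_0w_i)^\top X$ recovers the latent variables up to ancestors.

*Proof.* See Appendix A.2.

Part 3 applies whenever no $\ell_i$ is affine in $z_i$. This includes Gaussian models whose interventions change the noise variance, as in the simulations of [1].

**Stage 2: A causal order.** For an ancestral set $S$ and an eigenvalue $\beta$ of $B$, put
$$\mathcal U(S,\beta)=\{w:(B-\beta I)w\in\mathcal W_S\},\qquad K(S,\beta)=\{i\notin S:\mathrm{pa}(i)\subseteq S,\ \beta_i=\beta\}.$$
The next lemma confines the search of [1] to at most $n$ linear subspaces.

**Lemma 3.** The rational vectors of $\mathcal U(S,\beta)$ span $\mathcal W_{S\cup K(S,\beta)}$. If no two nodes are tied, the rational $B$-invariant subspaces are exactly the $\mathcal W_S$ with $S$ ancestral.

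**Lemma 4.** Given $B$, $\beta$ and a basis of $\mathcal W_S$, one can compute $\mathrm{Grow}(\mathcal W_S,\beta):=\mathcal W_{S\cup K(S,\beta)}$ in $\mathrm{poly}(n)$ operations.

*Proofs.* See Appendices A.3 and A.4.

Starting from $\{0\}$, Stage 2 repeatedly applies Grow with any eigenvalue that enlarges the subspace. Such an eigenvalue exists until $S=[n]$, because the first node outside $S$ has its parents in $S$. Distinct members of $K(S,\beta)$ are tied. Hence each step adds one node under Theorem 1. Under Theorem 2, each step adds one whole tie class, by Lemma 1. We relabel the nodes in the order in which they are added.

**Stage 3: Ancestors.** For each $t$, start from $\mathcal W_{[t-1]}$ and apply Grow with eigenvalues other than $\beta_t$ until nothing changes. Call the result $\mathcal V_t$. Declare $t\in\overline{\mathrm{an}}(i)$ if $\mathcal V_t\subseteq\mathcal V_i$. Then choose
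$$w_i\in\Big(\bigcap_{t\notin\overline{\mathrm{an}}(i)}\mathcal V_t\Big)\setminus\mathcal W_{[i-1]},\qquad \hat Z_i=(A_0w_i)^\top X,$$
where an empty intersection is $\mathbb R^n$.

**Stage 4: Splitting tie classes.** By Lemma 2, the chain from Stage 2 gives coordinates $Y=HX$ such that $Y_S$ is an invertible linear function of $Z_S$ for each $S$ in the chain. Consider a step from $S$ to $S\cup K$ with $|K|\geq2$. Let $r^m$ be the $K$-block of the score of $(Y_S,Y_K)$ in environment $m$, and let $J=\partial r^0/\partial y_K$. Express $Y_K$ in an eigenbasis of $\phi_0(J)^{-1}\phi_1(J)$, and refine the chain by its eigenspaces. The new blocks are the twin classes.

Now let $K$ be a new block with $|K|\ge2$. Its matrix $J$ is constant. Replace $Y_K$ by $(-J)^{1/2}Y_K$. Then evaluate $u_m=r^m-r^0$, for $m\in[M]$, at a point where these vectors are not all zero. Let $U$ have $|K|$ independent vectors $u_m$ as columns. Search the binary $|K|\times|K|$ matrices $E$ for one such that
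$$R=EU^{-1}\text{ has nonzero orthogonal rows, and every }Ru_m\text{ is binary}. \tag{3}$$
Normalize the rows of $R$ to obtain an orthogonal matrix $O$, and replace $Y_K$ by $OY_K$. This search is the only exponential step.

**Stage 5: Unmixing.** Let $r_i^m$ be the last coordinate of the score of $(Y_1,\dots,Y_i)$ in environment $m$. Declare $i$ a target of $m$ if $r_i^m\not\equiv r_i^0$. For one such $m$, take a nonzero value of $\nabla_x r_i^m$ as row $i$ of $\hat G^{-1}$. With the mixing and the targets in hand, solve (1) for $\Lambda$. Output the edge $j\to i$ whenever $j\neq i$ and $\Lambda_{ji}\not\equiv0$.

Appendix A.5 proves that Stage 3 is correct, which gives Theorem 1. Appendix A.6 does the same for Stages 4 and 5, which gives Theorem 2.

**A variant without lattice reduction.** When the $\beta_i$ are distinct, scores of projections can replace the test for rationality.

**Lemma 5.** Let $\hat Z$ recover the variables up to ancestors, let $S$ be ancestral, and let $j\in S$. Let $g^m$ be coordinate $j$ of the score difference of $\hat Z_S$ between environments $m$ and $0$. Then $j$ has no child in $S$ if and only if the nonzero functions among $g^1,\dots,g^M$ are all equal.

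*Proof.* See Appendix A.8.

Starting from $S=[n]$ and repeatedly deleting childless nodes other than $i$ leaves $\overline{\mathrm{an}}(i)$. So Lemma 2(3) and $O(n^3)$ such tests can replace Stages 2 and 3.

## 5 An example with four twins

Twins can destroy identifiability as well as tractability. Let $Z_0,\varepsilon_1,\dots,\varepsilon_4$ be independent standard Gaussians, and let $Z_i=Z_0+\varepsilon_i$ for $i\in[4]$. An intervention on node $0$ doubles its variance, and one on node $i\ge1$ sets $Z_i=\varepsilon_i$. Take the targets
$$\{0\},\quad\{1,3\},\quad\{2,3\},\quad\{2,4\},\quad\{1,2\}.$$
The signature matrix has determinant $\pm2$. The interventions are regular, since $\Lambda_{0i}=z_0-z_i$ involves $z_i$, while $\Lambda_{00}$ and $\Lambda_{ii}=-z_0$ do not.

Let $v=(1,1,-1,-1)^\top$ and $T=I-\frac12vv^\top$, a reflection of the kind used in Godsil–McKay switching [19]. If $d\in\{0,1\}^4$ indicates the targets among nodes $1,\dots,4$, then
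$$TZ_{[4]}=Z_0(\mathbf 1-Td)+T\varepsilon,\qquad T\varepsilon\sim\mathcal N(0,I).$$
The matrix $T$ fixes the indicators of $\{1,3\}$, $\{2,3\}$ and $\{2,4\}$, and sends that of $\{1,2\}$ to that of $\{3,4\}$. So $(Z_0,TZ_{[4]})$ follows the same causal model with the last target changed to $\{3,4\}$, and this model generates the same data. Every entry of $T$ is $\pm\frac12$, so even recovery up to ancestors is impossible. Theorems 1 and 2 of [1] therefore need an added hypothesis. Our results show that excluding ties suffices in the soft case, and excluding twins suffices in the hard case.

## 6 Discussion

For regular hard interventions of full rank, Gaussian twins are the only obstacle to efficient recovery, and they are a real one. The dependence on $k$ lies between exponential in $k$ (under ETH) and $2^{k^2}$, and we have not closed this gap. Soft interventions with ties also remain unclassified. Finally, our upper bounds assume exact scores and exact real arithmetic. We prove no finite-sample bound and report no experiments. The variant in Lemma 5 is the natural starting point for both.

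## A Proofs

### A.1 Proof of Lemma 1

Let $i$ be tied to $j$. Since $i\notin\overline{\mathrm{pa}}(j)$, the function $\Lambda_{jj}$ does not involve $z_i$, and so neither does $\Lambda_{ii}$. Integrating in $z_i$ gives $\ell_i=\Lambda_{ii}z_i+b_i$. Normalization then gives
$$p_i(z_i\mid z_{\mathrm{pa}(i)})=\frac{q_i(z_i)\,e^{-\Lambda_{ii}z_i}}{\int q_i(t)\,e^{-\Lambda_{ii}t}\,dt}. \tag{4}$$
If $\Lambda_{ii}$ did not depend on a parent $l$, then neither would $p_i$. So $\Lambda_{li}\equiv0$, contradicting regularity with $c=0$. Thus $\mathrm{pa}(i)$ is exactly the set of variables on which $\Lambda_{ii}$ depends, and tied nodes have the same parents. Of two nodes with the same parents, neither is an ancestor of the other. This gives transitivity. ∎

### A.2 Proof of Lemma 2

Let $\mathcal F_0\subseteq\mathcal F$ consist of the nonzero functions $[\Lambda\theta]_j$ with $\theta\in\mathbb Q^n$ and $j\in[n]$, together with the $h_i$ in the hard case. Here $h_i\not\equiv0$, because the exponential of an affine function is not integrable. The family $\mathcal F_0$ is countable, and evaluation at the $N$ points is injective on $\mathcal F$. Hence, with probability one, all $f,g\in\mathcal F_0$ satisfy
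$$\phi_0(f)\ne0,\qquad \frac{\phi_1(f)}{\phi_0(f)}=\frac{\phi_1(g)}{\phi_0(g)}\iff f\in\mathbb Rg. \tag{5}$$
Indeed, each possible failure is the vanishing of a nonzero polynomial in the Gaussian weights. All later proofs take place on this event.

The matrices $L_0$ and $L_1$ are upper triangular, and $L_0$ has a nonzero diagonal. Part 1 follows from (1), (2) and (5).

For ancestral $S$, both matrices map $\mathbb R^S$ into itself, and $L_0$ does so bijectively. Part 2 follows from (2).

For part 3, $\beta_i$ is an eigenvalue of $L_0^{-1}L_1$ on $\mathbb R^{\overline{\mathrm{an}}(i)}$ but not on $\mathbb R^{\mathrm{an}(i)}$. So $Dw_i$ lies in the first subspace and not in the second. The same is then true of $L_0Dw_i$, and (2) gives the claim. ∎

### A.3 Proof of Lemma 3

Write $K=K(S,\beta)$ and $\theta=Dw$. By (2),
$$w\in\mathcal U(S,\beta)\iff(L_1-\beta L_0)\theta\in\mathbb R^S. \tag{6}$$
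For $i\in S\cup K$, column $i$ of $L_1-\beta L_0$ is supported on $S$. So the rational subspace $\mathcal W_{S\cup K}$ lies in $\mathcal U(S,\beta)$.

Conversely, let $w\in\mathcal U(S,\beta)$ be rational, so that $\theta$ is rational. Let $\lambda=\Lambda_{ll}$ for some $l$ with $\beta_l=\beta$. By (5) and (6),
$$[\Lambda\theta]_j\in\mathbb R\lambda\qquad\text{for all }j\notin S. \tag{7}$$
Let $P=\{i\notin S:\theta_i\ne0\}$, and let $P^*$ be the set of members of $P$ with no descendant in $P$. Descendants of nodes outside $S$ are outside $S$. So for $i\in P^*$ we have $[\Lambda\theta]_i=\theta_i\Lambda_{ii}$, and (7) gives $\mathbb R\Lambda_{ii}=\mathbb R\lambda$ and $\beta_i=\beta$.

Every member of $P\setminus P^*$ is an ancestor of a member of $P^*$. It therefore suffices to show that $\mathrm{pa}(i)\subseteq S$ for each $i\in P^*$, since then $P=P^*\subseteq K$.

**Case 1: $P^*=\{i\}$.** Here $P\subseteq\overline{\mathrm{an}}(i)$. Suppose $\mathrm{an}(i)\setminus S$ is nonempty, and let $j$ be its last node. The only child of $j$ in $\overline{\mathrm{an}}(i)$ is $i$. Hence (7) reads
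$$\theta_i\Lambda_{ji}+\theta_j\Lambda_{jj}\in\mathbb R\Lambda_{ii}.$$
This contradicts regularity with $c=\theta_j/\theta_i\in\mathbb Q$.

**Case 2: $|P^*|\ge2$.** The members of $P^*$ are tied, so we are in the hard case and Lemma 1 applies. Suppose $i\in P^*$ has a parent $j\notin S$. The vector $\theta$ vanishes at all children of $i$. So in $[\Lambda\theta]_j=\sum_t\theta_t\,\partial\ell_t/\partial z_j$, only the term $t=i$ involves $z_i$. That term is affine in $z_i$, with slope $\theta_i\,\partial\Lambda_{ii}/\partial z_j\not\equiv0$. But $\lambda$ does not involve $z_i$, which contradicts (7).

This proves the first claim. For the second, each $\mathcal W_S$ with $S$ ancestral is rational and invariant. Conversely, let $\mathcal V$ be rational and invariant, and let $S$ be a maximal ancestral set with $\mathcal W_S\subseteq\mathcal V$. If $\mathcal V\neq\mathcal W_S$, take the least $t$ for which $\mathcal V\cap\mathcal W_{S\cup[t]}\ne\mathcal W_S$. This intersection is rational, invariant and of dimension $|S|+1$, so it lies in $\mathcal U(S,\beta)$ for some eigenvalue $\beta$. Without ties, $|K(S,\beta)|\le1$. By the first claim, the intersection equals $\mathcal W_{S\cup K(S,\beta)}$, contradicting maximality. ∎

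### A.4 Proof of Lemma 4

We use [12, Proposition 1.39]. Given $\alpha\in\mathbb Q^n$ and a rational $\epsilon\in(0,1)$, it finds in polynomial time a vector $v\in\mathbb Z^n$ and an integer $q$ with
$$\|q\alpha-v\|_\infty\le\epsilon,\qquad 1\le q\le Q:=2^{n(n+1)/4}\epsilon^{-n}.$$
Take $\epsilon=1/(4\,n!)$. A real vector $y$ with $\|y\|_\infty=1$ can be approximated within $\epsilon/Q$ by bisection in $\mathrm{poly}(n)$ steps. We can therefore find $q$ and $v$ with $\|qy-v\|_\infty\le1/(2\,n!)$.

Compute a basis of $\mathcal U(S,\beta)^\perp$. For each basis vector $y$, repeat the following step of [11] until $y=0$: scale $y$ so that $\|y\|_\infty=1$, find $q$ and $v$ as above, record $v$, and replace $y$ by $qy-v$. Coordinates equal to $0$ or $\pm1$ become $0$, so there are at most $n$ repetitions. Output the orthogonal complement $\mathcal V$ of all recorded vectors.

Each original $y$ lies in the span of the recorded vectors. So $\mathcal V$ is a rational subspace of $\mathcal U(S,\beta)$, and Lemma 3 gives $\mathcal V\subseteq\mathcal W_{S\cup K}$.

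Conversely, $\mathcal W_{S\cup K}$ is spanned by columns $w$ of the adjugate of $D$. These are integer vectors with $\|w\|_1\le n!$, and they are orthogonal to each original $y$. If $w$ is orthogonal to the current $y$, then
$$|v^\top w|=|(v-qy)^\top w|\le\tfrac12 .$$
So the integer $v^\top w$ is zero, and $w$ is also orthogonal to the next $y$. By induction, $w\in\mathcal V$. ∎

### A.5 Proof of Theorem 1

Let $N_t=[n]\setminus\overline{\mathrm{de}}(t)$. We first show that $\mathcal V_t=\mathcal W_{N_t}$. The sets $S$ reached while computing $\mathcal V_t$ are ancestral and omit $t$, so they lie in $N_t$. If $S\ne N_t$, let $j$ be the first node of $N_t\setminus S$. Its parents lie in $S$. Since $j>t$ and $j\in N_t$, neither of $j$ and $t$ is an ancestor of the other. They are not tied, so $\beta_j\neq\beta_t$, and Grow with $\beta_j$ enlarges the subspace. Hence the process stops exactly at $N_t$.

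Now $N_t\subseteq N_i$ holds if and only if $t\in\overline{\mathrm{an}}(i)$, so the transitive closure is correct. Moreover,
$$\bigcap_{t\notin\overline{\mathrm{an}}(i)}N_t=\overline{\mathrm{an}}(i),$$
because each such $N_t$ contains $\overline{\mathrm{an}}(i)$ and omits $t$. So $Dw_i$ is supported on $\overline{\mathrm{an}}(i)$ and has a nonzero $i$-th entry. The same holds for $L_0Dw_i$, and (2) gives the claim for $\hat Z_i$. Stages 2 and 3 make $O(n^3)$ calls to Grow, and the remaining work is linear algebra. ∎

### A.6 Proof of Theorem 2

**Step 1: The eigenspaces separate the twin classes.** Let $K$ be a tie class with $|K|\geq2$, added after $S$. Then $Y_K=TZ_K+CZ_S$ with $T$ invertible. By Lemma 1, $\Lambda_{ii}=\gamma_i\lambda(z_S)$ for $i\in K$, where each $\gamma_i\ne0$. Let $d_m$ be the $K$-block of column $m$ of $D_{\rm int}$. The density of $Z_{S\cup K}$ is the product of the mechanisms of its nodes, and no node of $K$ has a child in $S\cup K$. Hence
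$$r^m-r^0=\lambda\,T^{-\top}\mathrm{diag}(\gamma)\,d_m,\qquad J=T^{-\top}\mathrm{diag}(h_i)\,T^{-1}. \tag{8}$$
It follows that
$$\phi_0(J)^{-1}\phi_1(J)=T\,\mathrm{diag}\big(\phi_1(h_i)/\phi_0(h_i)\big)\,T^{-1}.$$
By (5), nodes $i\ne j$ share an eigenvalue exactly when $h_i(z_i)$ and $h_j(z_j)$ are proportional. This means that both are constant, that is, $q_i$ and $q_j$ are Gaussian. In an eigenbasis, $T$ is therefore block diagonal with one block per twin class. Equation (8) remains valid for each block of the refined chain.

**Step 2: The search succeeds.** Let $K$ now be a twin class with $|K|\ge2$. Rescale its true variables so that $q_i=\mathcal N(\nu_i,1)$. Then $J=-(TT^\top)^{-1}$, and multiplying $Y_K$ by $(-J)^{1/2}$ makes $T$ orthogonal. Since $\lambda\in\mathcal F$ is nonzero, a suitable evaluation point exists. Normalize $\lambda$ to equal $1$ there. Then
$$u_m=T\,\mathrm{diag}(\gamma)\,d_m .$$
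These vectors span $\mathbb R^{|K|}$ by Assumption 1. The matrix $R=\mathrm{diag}(\gamma)^{-1}T^\top$ satisfies (3), and $RU$ is binary. So the search finds a solution within $2^{k^2}$ trials.

**Step 3: Every solution gives a valid model.** Let $R=\mathrm{diag}(\gamma')^{-1}O$ be the solution found. Put $d_m'=Ru_m$ and $Z_K'=OTZ_K$. Because $d_m$ and $d'_m$ are binary,
$$\langle OT\gamma,Ou_m\rangle=\sum_i\gamma_i^2\,[d_m]_i=\|u_m\|^2=\sum_i\gamma_i'^{\,2}\,[d'_m]_i=\langle\gamma',Ou_m\rangle .$$
The vectors $Ou_m$ span the space, so $OT\gamma=\gamma'$.

By (4), in environment $m$ the law of $Z_K$ given $Z_S$ is $\mathcal N\big(\nu-\lambda\,\mathrm{diag}(\gamma)(\mathbf 1-d_m),I\big)$. The law of $Z_K'$ given $Z_S$ is therefore
$$\mathcal N\big(OT\nu-\lambda\,\mathrm{diag}(\gamma')(\mathbf 1-d'_m),\,I\big).$$
Its coordinates are conditionally independent. Coordinate $i$ has its observational mechanism when $[d'_m]_i=0$, and one fixed parent-free mechanism when $[d'_m]_i=1$.

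Make this replacement in each twin class, and rewrite the later observational mechanisms in the new variables. The interventional mechanisms of the other nodes involve no parents and are unaffected. We obtain a hard-intervention model for $Z'$ that generates the same data. We mark its objects with primes and give it the edge $j\to i$ exactly when $p_i'$ depends on $z_j'$. If there are no twins, it is the true model, and its graph is $\mathcal G$ by regularity with $c=0$.

**Step 4: Stage 5 recovers this model.** At this point $Y=C'Z'$, where $C'$ is invertible and lower triangular in a causal order. Hence
$$r_i^m-r_i^0=[D'_{\rm int}]_{im}\,\Lambda'_{ii}/C'_{ii}.$$
If $i$ is a target of $m$, then $r_i^m$ is the score of $q_i'$ at $z_i'$, divided by $C'_{ii}$. Its gradient in $x$ is row $i$ of $(G')^{-1}$ times a nonzero constant multiple of $h_i$. (For a twin, $h_i$ is itself a nonzero constant.)

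The matrix $D'_{\rm int}$ has rank $n$, because $A_0$ does. By (1), the entries of $\Lambda'$ lie in $\mathcal F$. So every function tested in Stage 5 lies in $\mathcal F$, and its values at the $N$ points decide whether it is zero. Stage 5 thus finds the targets, the rows of $(G')^{-1}$ up to scale, and the zero pattern of $\Lambda'$. Finally, $\Lambda'_{ji}=-\partial\log p'_i/\partial z'_j$ for $j\ne i$, so this pattern is the graph. All steps other than the search (3) take polynomially many operations. ∎

### A.7 Proof of Theorem 3

**Step 1: Models correspond to orthonormal bases.** Call a nonzero vector $a$ *two-valued* if there is $\tau\neq0$ with $\langle a,\mu_m\rangle\in\{0,\tau\}$ for all $m$. An orthonormal basis of two-valued vectors $a_i$ gives a model: take $Z_i=\langle a_i,X\rangle$, $p_i=\mathcal N(0,1)$ and $q_i=\mathcal N(\tau_i,1)$.

Conversely, take any hard-intervention model of the instance. Here $\Delta=[\mu_1\cdots\mu_n]$ is constant and invertible. By (1), $D_{\rm int}$ is invertible and $\Lambda$ is constant. Formula (4) then applies and shows that no $p_i$ depends on other nodes. So the $Z_i$ are independent, and the rows of $G^{-1}$ are orthogonal. The mean of $Z_i$ is $0$ under $p_i$ and a fixed number under $q_i$, so these rows are two-valued. All nodes are twins, which proves the last assertion of the theorem.

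It follows that a binary matrix $E$ is the signature matrix of a model exactly when $E\,[\mu_1\cdots\mu_n]^{-1}$ has nonzero orthogonal rows. This can be checked in polynomial time.

**Step 2: Encoding colorings.** Let $F$ be a graph with a fixed edge $\{s_1,s_2\}$. Complete every edge to a triangle by adding a new vertex. Add further such triangles on $\{s_1,s_2\}$ until the vertex set $V$ has size $2^r$, and identify $V$ with $\mathbb F_2^r$.

Call $\chi:V\to\mathbb Z_3$ *good* if each added triangle receives three colors and $\chi(s_2)=\chi(s_1)+1$. Each proper 3-coloring of $F$, taken up to permuting the colors, gives exactly three good maps $\chi,\chi+1,\chi+2$. Every good map arises this way.

Let $e_{s,c}$ be the standard basis of $\mathbb R^{V\times\mathbb Z_3}$, and let $o_s=\sum_ce_{s,c}$. Let $\mathcal Y$ consist of the following vectors and their negatives:

- (a) $\pm e_{s,0}\pm e_{s,1}\pm e_{s,2}$, for each $s$ and all choices of signs;
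- (b) $e_{s,c}+e_{s',c}+e_{s'',c}$, for each added triangle $\{s,s',s''\}$ and each $c$;
- (c) $e_{s_1,c}+o_{s_2}-e_{s_2,c+1}$, for each $c$;
- (d) $\frac12(o_0+o_{t}+o_{s+t}-o_s)$, for each $s\in\mathbb F_2^r$ of weight at least two, where $t$ is the unit vector at the first nonzero position of $s$.

*Claim.* A vector $a$ satisfies $\langle a,y\rangle\in\{\pm1\}$ for all $y\in\mathcal Y$ if and only if $a=\pm a_{\xi,\chi}$, where
$$a_{\xi,\chi}=\sum_{s\in V}(-1)^{\xi\cdot s}\,e_{s,\chi(s)},\qquad \xi\in\mathbb F_2^r,\quad \chi\text{ good}.$$

The conditions from (a) say that the block $(a_{s,0},a_{s,1},a_{s,2})$ has norm one and that its pairwise products vanish. Equivalently, $a=\sum_s\sigma_se_{s,\chi(s)}$ for some signs $\sigma_s$ and some map $\chi$.

Given this form, the conditions from (b) hold exactly when each triangle has three colors, since a missing color gives inner product $0$. For (c), taking $c=\chi(s_1)$ forces $\chi(s_2)=\chi(s_1)+1$. When this equality holds, each inner product from (c) has exactly one nonzero term, so all of them are $\pm1$.

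Finally, (d) says that $\sigma_0\sigma_t\sigma_{s+t}\sigma_s=1$. By induction on the weight of $s$, this is equivalent to $\sigma_s=\sigma_0(-1)^{\xi\cdot s}$ for some $\xi$. The claim follows.

The set $\mathcal Y$ is symmetric and spans the space. So if a nonzero linear functional takes at most two values on $\mathcal Y$, these values are opposite and nonzero. Such functionals are therefore exactly the nonzero multiples of the $a_{\xi,\chi}$.

One good map $\chi$ yields a full orthogonal basis
$$\{a_{\xi,\chi+j}:\xi\in\mathbb F_2^r,\ j\in\mathbb Z_3\}. \tag{9}$$
Indeed, different $j$ give disjoint supports, and for equal $j$ the characters of $\mathbb F_2^r$ are orthogonal. This symmetry lets us fix the covariance as $I$ without knowing $\chi$.

**Step 3: The instance.** Put $y_{s,c}=o_s-2e_{s,c}$ and $y_*=-y_{0,0}$. These belong to $\mathcal Y$. Let $\mathcal R$ be the set of the remaining points of $\mathcal Y$, and let $f_y$ be the standard basis of $\mathbb R^{\mathcal R}$. Set $n=3|V|+|\mathcal R|$ and $\eta=1/(9n)$. In $\mathbb R^{V\times\mathbb Z_3}\times\mathbb R^{\mathcal R}$, take the $n$ means
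$$(y_{s,c}-y_*,\ 0)\quad\text{for all }s,c,\qquad\qquad(y-y_*,\ \eta f_y)\quad\text{for }y\in\mathcal R .$$
They form a basis, because
$$y_{0,0}-y_*=-2y_*,\qquad e_{s,c}=\tfrac12(y_{s,c+1}+y_{s,c+2}). \tag{10}$$
By Step 2, a vector $(a,0)$ is two-valued exactly when $a$ is a nonzero multiple of some $a_{\xi,\chi}$. If $F$ is 3-colorable, the normalized vectors (9) and the vectors $(0,f_y)$ form a two-valued orthonormal basis.

**Step 4: Soundness and uniqueness.** Let $(a,b)$ be a two-valued unit vector with value $\tau$. By (10), $\langle a,y_*\rangle\in\{0,-\tau/2\}$. So each $\langle a,y_{s,c}\rangle$ lies in $\{0,\pm\tau/2,\tau\}$. By (10) again, every coordinate of $a$ lies in $\frac\tau4\mathbb Z$ and has absolute value at most $|\tau|$.

Points of $\mathcal Y$ have coordinates in $\frac12\mathbb Z$, so $\langle a,y-y_*\rangle\in\frac\tau8\mathbb Z$. Hence $\eta b_y\in\frac\tau8\mathbb Z$ for all $y\in\mathcal R$. If $b\neq0$, this forces $|\tau|\le8\eta$, and then
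$$\|a\|^2\le64n\eta^2<1/n .$$

Now take a two-valued orthonormal basis $(a_i,b_i)$. It satisfies $\sum_i\|a_i\|^2=3|V|$. Each member with $b_i=0$ contributes $1$ to this sum. The other members contribute an integer in total, and this total is less than $1$, so it is $0$. Thus exactly $3|V|$ members have $b_i=0$, and the rest have $a_i=0$. In particular a good map exists, and $F$ is 3-colorable.

Suppose that the coloring of $F$ is unique up to permuting colors. Then (9) lists all the $a_{\xi,\chi}$, so the members with $b_i=0$ are determined up to sign. For the other members, the $b_i$ are multiples of binary vectors. There are $|\mathcal R|$ of them and they are orthogonal, so they are the vectors $\pm f_y$. The model is therefore unique.

**Step 5: Conclusions.** Steps 1–4 reduce 3-colorability to the decision problem and place that problem in NP. This proves part 1.

For part 2 we use two published reductions. The first [20] is randomized and runs in polynomial time. It maps unsatisfiable formulas to unsatisfiable ones, and maps satisfiable formulas to uniquely satisfiable ones with inverse-polynomial probability. The second [21] maps a formula in polynomial time to a graph whose number of 3-colorings, up to permuting colors, equals the number of satisfying assignments. Compose both with our reduction, run the proposed algorithm for its time bound, and verify its output by Step 1. Repeating this polynomially often places SAT in RP.

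For part 3, our instances have $k=n=O(|V(F)|+|E(F)|)$. Under ETH, 3-colorability cannot be decided in time $2^{o(|V(F)|+|E(F)|)}$ [22]. Running the proposed algorithm and verifying its output would do so. ∎

### A.8 Proof of Lemma 5

Write $\hat Z_S=CZ_S$, and let $v$ be column $j$ of $C^{-1}$. Inversion preserves the ancestral zero pattern, so $v$ is supported on $\overline{\mathrm{de}}(j)\cap S$ and $v_j\ne0$. For $i\in S$, put $f_i=\sum_{l\in S}v_l\Lambda_{li}$. Then
$$g^m=\sum_{i\in S}[D_{\rm int}]_{im}f_i,\qquad f_j=v_j\Lambda_{jj}\not\equiv0 .$$
If $j$ has no child in $S$, then $g^m=[D_{\rm int}]_{im}f_j$, so the nonzero $g^m$ are equal.

Conversely, suppose that $g^m\in\{0,g\}$ for all $m$. The rows of $D_{\rm int}$ indexed by $S$ have a rational right inverse, so every $f_i$ is a rational multiple of $g$, and hence of $f_j$. Suppose that $j$ has a descendant in $S$, and let $i$ be the first one. Then $j\to i$, and no descendant of $j$ is a parent of $i$. So for some $c\in\mathbb Q$,
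$$v_j\Lambda_{ji}+v_i\Lambda_{ii}=f_i=c\,v_j\Lambda_{jj}.$$
This contradicts regularity. ∎
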